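# Sizing the Simulation Budget in the Mating Design Problem for Finite-Locus Traits

Claude

*Autonomous unpublished manuscript*

A breeder who plants $b$ children and keeps the best must judge each parent pair by a tail of probability about $1/b$. We ask how many simulated children this judgment requires when the trait is a sum of unknown effects at finitely many unlinked loci, plus normal environmental noise. Only trait values are observed, trait variances are at most one, and the error tolerance is fixed. For one parent pair, the minimax budget for predicting the expected best of $b$ children is $\exp\Theta((\log b)^{2/3})$ if the noise may vanish. It is $\exp\Theta((\log b)^{1/3}(\log\log b)^{2/3})$ if the noise variance has a fixed lower bound in $(0,1/2]$, and we determine the whole transition between these rates. On $r$ parent pairs, the same budget per pair, times $\log(2r)$, yields a near-optimal mating design. When $r\ge 2b$, no sequential procedure does better, apart from that factor and the constant in the exponent. Under dominance and linkage, a budget subpolynomial in $b$ still suffices if the noise variance and the recombination fractions are bounded away from zero. Under unrestricted linkage, prediction requires a budget at least linear in $b$.

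*Key words:* mating design, expected maximum, simulation budget, tail extrapolation, Lee–Yang zeros

## 1. Introduction

The value of a breeding experiment often rests on one exceptional plant. Breeders therefore compare crosses by the upper tails of their progeny distributions (Zhong and Jannink, 2007). Hunter and McClosky (2016) make this goal explicit in the *max breeding problem*, which divides a breeding budget $b$ among parent pairs to maximize the expected trait of the best child. They learn the progeny distributions from a separate simulation budget $n$. We study the relation between the two budgets: *how fast must $n$ grow with $b$?*

Hunter and McClosky assume normal traits. A mean and a variance then determine the whole tail, and order $\log b$ simulated children suffice to evaluate a pair. Their genetic simulator, however, uses between 5 and 100 loci. Normality is a many-locus approximation (Barton et al., 2017), and it fails far enough into the tail. Without any model, one cannot detect events of probability $1/b$ with far fewer than $b$ observations. We show that Mendelian segregation alone, with unknown effects at an unknown number of loci, gives an answer strictly between these extremes.

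Earlier approaches to unobserved tails rest on other assumptions. Work on extreme bandits compares tails using rewards observed sequentially (see Baudry et al., 2022), whereas a field is planted all at once. De Valk (2016) extrapolates from $n$ observations to tail probabilities $n^{-c}$ under a regularity condition on one fixed tail. Rohwer et al. (2015) explain why the empirical cumulant generating function (cgf) of normal data is reliable only for arguments up to order $\sqrt{\log n}$. Deger et al. (2020) infer rare fluctuations of the Ising model from high cumulants through the zeros of its generating function. We know of no earlier minimax bounds for the problem considered here. Our guarantee is uniform over additive genetic architectures, reaches tail probabilities below every power of $1/n$, and has a matching lower bound.

### 1.1 Problem Statement and Overview of Approach

Consider $r$ parent pairs. A mating design is a vector $\mathbf b=(b_1,\dots,b_r)$ of nonnegative integers with sum $b$. Its value is $\mathbb E[M(\mathbf b)]$, where $M(\mathbf b)$ is the largest trait among independent children, $b_i$ of them from pair $i$.

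A *procedure* observes the traits of at most $n$ simulated children. It may randomize and may choose the pairs sequentially, but it cannot inspect the simulator. Given a tolerance $\varepsilon$, we consider two problems.

**Prediction problem:** estimate $\mathbb E[M(\mathbf b)]$ to within $\varepsilon$, simultaneously for all designs $\mathbf b$.

**Design problem:** return a design whose value is within $\varepsilon$ of the optimum.

#### 1.1.1 Extrapolation from the simulated children

The best of $b$ children is governed by the cgf of the trait at arguments up to a scale $T$. This scale is of order $\sqrt{\log b}$ under substantial environmental noise. It grows to $\log b$ as the noise vanishes, because all of the selection then acts on the genes.

A sample of size $e^{O(k)}$ reveals the cgf near $\sqrt k$ to accuracy $e^{-k}$. The moment generating function of an additive trait has only imaginary zeros, the simplest case of the property of Lee and Yang (1952). We use this fact to continue the cgf from $\sqrt k$ to $T$, with an error that decays exponentially in $k^{3/2}/T$. Thus $k$ should be about $T^{2/3}$.

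The continuation uses Hadamard's three-circles theorem (see Trefethen, 2020). Polyanskiy et al. (2017) combine such estimates with linear programming in population recovery, and Michelen and Sahasrabudhe (2019) use zero-free regions to prove central limit theorems.

#### 1.1.2 Architectures that simulation cannot separate

For the lower bound, we construct two lists of locus effects whose first $k$ even power sums agree, but whose extreme progeny differ. Matching power sums is a known route to statistical closeness (Daskalakis and Papadimitriou, 2015). The difficulty here is that loci come in whole numbers. We first allow fractional loci, and then remove them without changing the power sums by using Markov's moment problem (Krein and Nudelman, 1977).

### 1.2 Notation and Assumptions

Except in §5, we make the following assumption for a known $\tau\in[0,1/\sqrt2]$.

**Assumption 1.** Children are independent, and the trait of a child from a given pair is distributed as
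$$Y=\mu+\sum_{l=1}^m a_lS_l+sZ,\qquad s\ge\tau,\qquad s^2+\sum_{l=1}^m a_l^2\le1 .$$
The $S_l$ are uniform on $\{-1,1\}$, $Z$ is standard normal, and all are independent. The parameters $\mu$, $m\ge0$, $a_l\ge0$ and $s$ are unknown and may differ across pairs.

This is the additive model with unlinked loci, in which each segregating allele choice contributes one sign. The variance bound fixes the unit of measurement. Logarithms are natural, and we write
$$B=\log b,\qquad \rho=\max\{1,\tau\sqrt B\},\qquad T=B/\rho,\qquad H=\big(T\log(e\rho)\big)^{2/3}.$$
For $b\ge3$ we have $B^{1/3}\le H\le B^{2/3}$. The upper quantile function of $Y$ is $Q(u)=\inf\{y:P\{Y>y\}\le u\}$ for $0<u<1$, and we set $Q(u)=-\infty$ for $u\ge1$.

## 2. The Max Breeding Problem with Finitely Many Loci

In this section we state the main result and relate extreme progeny to the cgf. We begin by showing that means and variances no longer suffice.

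**Example 1.** Let pair 1 have trait $1+(S_1+Z)/\sqrt2$, and let pair 2 be normal with mean zero and variance $3/4$. Pair 1 has the larger mean and the larger variance, so the Pareto screening that is valid for normal traits would discard pair 2. Yet the expected best of $b$ children is at most $2+\sqrt B$ from pair 1, and is $(1+o(1))\sqrt{3B/2}$ from pair 2.

Let $n_{\rm pred}$ and $n_{\rm des}$ be the least budgets with which some procedure solves the respective problem with probability at least $3/4$, for every population satisfying Assumption 1.

**Theorem 1.** *There is an absolute constant $c>0$, and for each $\varepsilon\in(0,1]$ there are constants $C$ and $b_0$, such that the following hold for all $b\ge b_0$, $r\ge1$ and $\tau\in[0,1/\sqrt2]$.*

*(i) Both $n_{\rm pred}$ and $n_{\rm des}$ are at most $r\log(2r)\,e^{CH}$.*

*(ii) We have $n_{\rm pred}\ge re^{cH}$. If $r\ge2b$, then also $n_{\rm des}\ge re^{cH}$.*

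We prove (i) in §3 and (ii) in §4. Table 1 displays the resulting rates.

Table 1: Environmental noise lowers the simulation budget needed for one pair.

| Noise level | Order of $\log n_{\rm pred}$ for $r=1$ |
|---|---|
| $\tau>0$ fixed | $(\log b)^{1/3}(\log\log b)^{2/3}$ |
| $\tau=(\log b)^{-a}$, with $a\in(0,1/2)$ fixed | $(\log b)^{(1+2a)/3}(\log\log b)^{2/3}$ |
| $0\le\tau\le(\log b)^{-1/2}$ | $(\log b)^{2/3}$ |

We work with a convex relaxation of the model. Let $\ell(a,z)=a^{-2}\log\cosh(az)$ and $\ell(0,z)=z^2/2$. Let $\mathcal C_\tau$ be the set of finite sums
$$\Lambda(z)=\mu z+\sum_{j\ge0} v_j\,\ell(a_j,z),\qquad a_j\in[0,1],\quad a_0=0,\quad v_j\ge0,\quad v_0\ge\tau^2,\quad \sum_jv_j\le1. \tag{1}$$
These functions are holomorphic for $\operatorname{Re}z>0$. They include the cgf $\log\mathbb E[e^{zY}]$ of every trait in Assumption 1. Define
$$I(t)=t\Lambda'(t)-\Lambda(t)=\int_0^tu\Lambda''(u)\,du,\qquad q_\Lambda(L)=\inf_{t>0}\frac{\Lambda(t)+L}{t}.$$

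**Lemma 1.** *Let $\Lambda\in\mathcal C_\tau$. Then $\tau^2\le\Lambda''\le1$ on $\mathbb R$. For $t>0$ and $z=t+\mathrm iy$,*
$$t^2\Lambda''(t)\le2I(t),\qquad I(2t)\le4I(t),\qquad |\Lambda''(z)|\le4(|z|/t)^2\Lambda''(t).$$

*Proof.* The function $\Lambda''(t)=\sum_jv_j\operatorname{sech}^2(a_jt)$ lies in $[\tau^2,1]$ and is nonincreasing for $t>0$. This gives all but the last claim.

For that claim, use $|\cosh az|^2=\sinh^2at+\cos^2ay$. If $a|z|\le1$, then $\cos^2ay\ge1/4$, so $|\cosh az|\ge\frac12\cosh at$. Otherwise $at>t/|z|$, so $|\cosh az|\ge\tanh(t/|z|)\cosh at\ge\frac{t}{2|z|}\cosh at$. ∎

Fix $w\in(0,1]$. Consider any smooth $\Lambda$ with $\Lambda(0)=0$ and $\tau^2\le\Lambda''\le1$. For $L>0$, let $t_L>0$ be the unique solution of $I(t)+2wt=L$. Since $\tau^2t^2/2\le I(t)\le t^2/2$,
$$\sqrt{2L}-2w\le t_L\le\min\{L/(2w),\ \sqrt{2L}/\tau\}. \tag{2}$$
Convexity gives $\Lambda(u)+L\ge u\Lambda'(t_L)+L-I(t_L)$ for all $u$. Hence
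$$\Lambda'(t_L)\le q_\Lambda(L)\le\frac{\Lambda(t_L)+L}{t_L}=\Lambda'(t_L)+2w. \tag{3}$$

If $\Lambda$ is the cgf of $Y$, let $P_t$ be the tilted law, which has density $e^{tY-\Lambda(t)}$ with respect to $P$. Lemma 2 says that the Chernoff bound locates extreme quantiles up to a small shift, even for a discrete trait.

**Lemma 2.** *Let $Y$ have cgf $\Lambda$ with $\Lambda''\le1$, and suppose that for some $t_*,c_*>0$,*
$$P_t\{|Y-\Lambda'(t)|\le w\}\ge c_*\quad\text{for all }t\ge t_*. \tag{4}$$
*Then $q_\Lambda(L)-3w\le Q(e^{-L})\le q_\Lambda(L)$ for all $L\ge L_0(w,t_*,c_*)$. Under Assumption 1, (4) holds with $t_*$ and $c_*$ depending only on $w$.*

**Corollary 1.** *The expected best of $b$ children from one pair is $q_\Lambda(B)+o(1)$ as $b\to\infty$, uniformly under Assumption 1.*

*Proof of Lemma 2 and Corollary 1.* See Appendix A of the supplement. ∎

## 3. A Sufficient Simulation Budget

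We give a stability estimate in §3.1 and turn it into a procedure in §3.2.

### 3.1 Extrapolating the Cumulant Generating Function

For a positive integer $k$, let $R=\sqrt k$ and $\kappa=k^{3/2}/5$. Let the nodes $z_0,\dots,z_k$ be equally spaced from $15R/16$ to $17R/16$.

**Proposition 1.** *Let $k$ exceed an absolute constant, and let $\Lambda_1,\Lambda_2\in\mathcal C_0$ differ by at most $3e^{-3k}$ at every node. Write $I_1(t)=t\Lambda_1'(t)-\Lambda_1(t)$. Then for $R\le t\le\kappa/5000$,*
$$\frac{|\Lambda_1(t)-\Lambda_2(t)|}{t}\le35e^{-k}+\frac{1+2I_1(t)}{\kappa}\,e^{-\kappa/t}.$$

*Proof.* See Appendix B of the supplement. ∎

The bound involves $I_1(t)$, which is of order at most $B$ at the arguments we need, rather than the cruder quantity $t^2$. This is what makes the rate sharp at every noise level.

### 3.2 Algorithm for Predicting the Value of Every Design

Algorithm 1 estimates the cgf at the nodes by the median-of-means method (Nemirovsky and Yudin, 1983). It then fits a member of $\mathcal C_\tau$ and reads the unobserved quantiles from the fit.

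---

**Algorithm 1** Prediction of design values.

**Require:** An integer $k$. Set $n_0=\lceil e^{8k}\rceil$, $n_1=2\lceil\log r\rceil+1$ and $G=\lceil e^{4k}\rceil$. Perform Steps 1–4 for each pair.

1. Simulate $n_1$ batches of $n_0$ children. Let $Q^{\rm emp}$ be the upper quantile function of the pooled sample.
2. For each node, let $\lambda_j$ be the logarithm of the median of the batch averages of $e^{z_jY}$.
3. Find $\hat\Lambda$ of the form (1), with effects in $\{0,1/G,\dots,1\}$, such that $|\hat\Lambda(z_j)-\lambda_j|\le2e^{-3k}$ for all $j$. If there is none, stop with an arbitrary output.
4. Set $\hat Q(u)=Q^{\rm emp}(\min\{u,1-e^{-k}\})$ for $u\ge e^{-k}$. Set $\hat Q(u)=q_{\hat\Lambda}(\min\{\log(1/u),2B\})$ for $u<e^{-k}$.
5. Return $\hat V(\mathbf b)=\mathbb E[\max_{i\le r}\max_{j\le b_i}\hat Q_i(U_{ij})]$, where $\hat Q_i$ belongs to pair $i$ and the expectation is over independent uniform $U_{ij}$ on $(0,1)$.

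---

Step 3 is a linear feasibility problem in $(\mu,v_0,\dots,v_G)$. Its numbers of variables and constraints are smaller than the sample size.

**Proposition 2.** *Let $\varepsilon\in(0,1]$, $w=\varepsilon/14$ and $k=\lceil(5\cdot10^4/w)^{2/3}H\rceil$. Under Assumption 1, for $b\ge b_0(\varepsilon)$, with probability at least $3/4$ we have $|\hat V(\mathbf b)-\mathbb E[M(\mathbf b)]|\le\varepsilon/2$ for all designs.*

*Proof.* See Appendix C of the supplement. ∎

On this event, any maximizer of $\hat V$ solves the design problem. The algorithm uses $rn_0n_1$ children, which proves Theorem 1(i). We make no claim about the computing time needed to maximize $\hat V$.

## 4. A Necessary Simulation Budget

We construct two traits that simulation cannot separate, and then hide one of them in a population of the other.

### 4.1 Two Genetic Architectures

**Proposition 3.** *Let $k$ be a positive integer and let $k\le W\le k^2$. There are two lists $(a_l)$ and $(a_l')$ in $(0,1/(5\sqrt k)]$, with at most $6W$ entries in total, such that*
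$$\sum_la_l^{2p}=\sum_l(a_l')^{2p}\quad(p=1,\dots,k),\qquad\sum_la_l^2\le\tfrac14,$$
*and, for every $t>0$,*
$$\sum_l\log\cosh(a_l't)-\sum_l\log\cosh(a_lt)\ge\frac W3e^{-48k^{3/2}/t}-\frac{t}{5\sqrt k}.$$

Adding a common set of loci and the environmental noise to both lists gives the following result.

**Proposition 4.** *There are absolute constants $c_1>0$ and $b_1$ with the following property. For all $b\ge b_1$ and $\tau\in[0,1/\sqrt2]$, there are laws $F_0$ and $F_1$ satisfying Assumption 1 whose total variation distance is at most $e^{-c_1H}$. The expected best of $b$ children under $F_1$ exceeds that under $F_0$ by more than $3$.*

*Proof of Propositions 3 and 4.* See Appendix D of the supplement. ∎

### 4.2 Lower Bound for Sequential Procedures

*Proof of Theorem 1(ii).* Let $\Delta$ be the total variation distance in Proposition 4. In population 0, every pair has law $F_0$. In population $i$, pair $i$ has law $F_1$ instead. Let $N_i$ be the number of children that the procedure simulates from pair $i$ in population 0.

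Couple the successive children of pair $i$ in the two populations, independently, so that each differs with probability $\Delta$. Share all other randomness. The event $\{N_i\ge j\}$ is independent of the $j$th coupled child. Hence the two outputs differ with probability at most $\Delta\,\mathbb E[N_i]$.

For prediction, choose $i$ with $\mathbb E[N_i]\le n/r$. The design that gives all children to pair $i$ has values more than $2\varepsilon$ apart in the two populations. No output is correct in both, so $\Delta n/r\ge1/2$.

For design, a correct output $\hat{\mathbf b}$ in population $i$ must use pair $i$. Thus $3/4\le P_0\{\hat b_i>0\}+\Delta\,\mathbb E[N_i]$, where $P_0$ refers to population 0. A design uses at most $b$ pairs, so averaging over $i$ gives $3/4\le b/r+\Delta n/r$. If $r\ge2b$, then $n\ge r/(4\Delta)$.

Both claims follow with $c=c_1/2$ for large $b$. ∎

## 5. Dominance and Linkage

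We now allow the two features of the simulator of Hunter and McClosky that Assumption 1 omits, dominance and linkage.

**Assumption 2.** Children are independent, with traits $Y=\sum_{l=1}^mf_l(S_l,S_l')+sZ$, where $s\ge\tau$ and $\operatorname{Var}Y\le1$. The real functions $f_l$ are arbitrary. The gametes $(S_l)$ and $(S_l')$ are Markov chains of uniform signs, independent of each other and of the standard normal $Z$. Each changes sign between loci $l$ and $l+1$ with probability $\theta_l\in[\theta,1/2]$. Only $\theta$ and $\tau$ are known.

**Theorem 2.** *For each $\theta\in(0,1/2]$ there is $\gamma<1$ with the following property. Fix $\tau\in(0,1/\sqrt2]$ and $\varepsilon\in(0,1]$. Under Assumption 2, for all $b\ge b_0(\theta,\tau,\varepsilon)$ and $r\ge1$, a budget of $r\log(2r)\exp((\log b)^\gamma)$ suffices to solve both problems with probability at least $3/4$.*

*Proof.* See Appendix E of the supplement. ∎

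The lower bound on the recombination fractions cannot be dropped.

**Example 2.** Let $Y=B(S_1-S_2)+Z/\sqrt2$, with $\theta_1=0$ or $\theta_1=2/b$. For large $b$, both variances are at most one. The two laws are within total variation distance $2/b$. The expected best of $b$ children is at most $\sqrt B$ in the first case. In the second case, the genetic part equals $2B$ with probability $1/b$, and the expected best is at least $B$. The argument of §4.2 shows that prediction requires $n\ge rb/4$.

## 6. Concluding Remarks

Our results can be summarized as follows. (i) For additive traits at unlinked loci, we determine the logarithm of the minimax budget for one pair up to a constant factor, at every noise level $\tau\le1/\sqrt2$. (ii) Equivalently, $n$ simulated children predict the best of $b$ for $\log b$ up to order $(\log n)^{3/2}$ when the noise may vanish, and up to order $(\log n)^3/(\log\log n)^2$ when $\tau>0$ is fixed. (iii) Equal allocation attains the minimax order of the exponent, so sequential allocation cannot improve that order for prediction, or for design when $r\ge2b$. (iv) In the presence of noise, dominance and loose linkage preserve a subpolynomial budget, while arbitrarily tight linkage does not.

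The results are asymptotic, and our constants are far too large to prescribe a budget for a field trial. Sharp constants, the dependence on $\varepsilon$, and the best exponent in Theorem 2 remain open.

# Supplement

## A. Proofs of Lemma 2 and Corollary 1

*Proof of Lemma 2.* The upper bound is Chernoff's inequality. For the lower bound, let $t=t_L$. For large $L$, (2) and (4) give
$$P\{Y\ge\Lambda'(t)-w\}\ge e^{-I(t)-tw}P_t\{|Y-\Lambda'(t)|\le w\}\ge c_*e^{tw}e^{-L}>e^{-L}.$$
Hence $Q(e^{-L})\ge\Lambda'(t)-w\ge q_\Lambda(L)-3w$ by (3).

Now suppose Assumption 1 holds. Under $P_t$, the variable $Y-\Lambda'(t)$ is the sum of a centered normal and the independent centered variables $X_l=a_l(S_l-\tanh a_lt)$. Since $2x\le\cosh^2x$,
$$\sum_l\mathbb E_t|X_l|^3\le\sum_l2a_l^3\operatorname{sech}^2(a_lt)\le1/t .$$
Fix a smooth $g:\mathbb R\to[0,1]$ that is supported on $[-w,w]$ and equals one on $[-w/2,w/2]$. Following Lindeberg, replace the $X_l$ one at a time by centered normals of equal variance. By Taylor's theorem, the expectation of $g$ changes by at most $\|g'''\|_\infty/(2t)$ in total. The resulting normal has variance at most one. The probability in (4) is therefore at least $P\{|Z|\le w/2\}-\|g'''\|_\infty/(2t)$. ∎

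*Proof of Corollary 1.* Take $\mu=0$, and let $M$ be the maximum. Jensen's inequality gives $e^{t\mathbb E[M]}\le be^{\Lambda(t)}$, so $\mathbb E[M]\le q_\Lambda(B)$.

Let $L=B-\log B$ and $y=Q(e^{-L})$. Then $y\le q_\Lambda(L)\le\sqrt{2L}$ and $P\{Y\ge y\}\ge B/b$. Separating one child from the rest,
$$\mathbb E[(y-M)^+]\le\mathbb E[(y-Y)^+](1-B/b)^{b-1}\le(\sqrt{2B}+1)e^{-B/2}\to0 .$$
Since $\Lambda\ge0$, we also have $q_\Lambda(B)\le(B/L)q_\Lambda(L)\le q_\Lambda(L)+o(1)$. Lemma 2 now gives $\mathbb E[M]\ge q_\Lambda(B)-3w-o(1)$ for every fixed $w$. ∎

## B. Proof of Proposition 1

### B.1 Two Tools

**Lemma B.1.** *Let $R=\sqrt k$ and $0<h\le R/16$. Let $D$ be holomorphic near the disk $|z-R|\le8h$, with $|D''|\le C_0$ on that disk. Suppose $|D|\le3e^{-3k}$ at $k+1$ equally spaced nodes from $R-h$ to $R+h$. If $k\ge k_0(C_0)$, then $|D|\le e^{-k}$ on $|z-R|\le h$.*

*Proof.* Let $|z-R|\le h$. The distance from $z$ to any node is at most $k$ node spacings. By Lagrange's formula, the interpolating polynomial at $z$ has modulus at most
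$$3e^{-3k}\sum_{j=0}^k\frac{k^k}{j!(k-j)!}\le3(2/e^2)^k .$$
Subtracting from $D$ its linear Taylor polynomial at $R$ does not change the interpolation error, and leaves a function bounded by $C_0k/8$ on the large disk. Hermite's contour formula on $|\zeta-R|=8h$ then bounds the error by $C_0k(2/7)^k$. Both $2/e^2$ and $2/7$ are smaller than $1/e$. ∎

The second tool follows from Hadamard's three-circles theorem and $\log(1/p)\ge1-p$. Let $g$ be holomorphic with $|g|\le1$ on the unit disk, and let $|g|\le e^{-k}$ on $|\xi|\le\xi_0$, where $0<\xi_0\le1/e$. Then
$$|g(p)|\le\exp\!\Big(-\frac{k(1-p)}{\log(1/\xi_0)}\Big)\qquad(0\le p<1). \tag{B.1}$$

### B.2 Continuation

Let $D=\Lambda_1-\Lambda_2$ and $J=I_1-I_2$. Lemma 1 gives $|D''|\le11$ on $|z-R|\le R/2$. Lemma B.1 with $h=R/16$, followed by Cauchy's estimates, gives
$$|D(R)|\le e^{-k},\qquad|J(R)|\le17e^{-k},\qquad|D''(z)|\le2048e^{-k}/R^2\ \text{ for }|z-R|\le R/32. \tag{B.2}$$

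Fix $t\ge R$ and let $\Omega=\{z:|z-t|<t\}$. For $z\in\Omega$ with real part $x$, we have $x<2t$ and $|z|^2<2tx$. By Lemma 1, for $j=1,2$,
$$|\Lambda_j''(z)|\le\frac{8|z|^2I_j(x)}{x^4}\le\frac{512\,t^4I_j(t)}{|z|^6}.$$
Let $K(t)=2500(1+I_1(t)+I_2(t))$ and $f(z)=z^6D''(z)/(t^4K(t))$. Then $|f|\le1$ on $\Omega$. By (B.2), $|f|\le e^{-k}$ on $|z-R|\le R/32$.

Put $p=1-R/t$. The map
$$\Psi(\xi)=t\Big(1+\frac{\xi-p}{1-p\xi}\Big)=R+\frac{t(1-p^2)\xi}{1-p\xi}$$
takes the unit disk onto $\Omega$, and $\Psi(p)=t$. Since $t(1-p^2)\le2R$, it takes $|\xi|\le1/65$ into $|z-R|\le R/32$. Applying (B.1) to $f\circ\Psi$, with $\log65<5$, yields
$$t^2|D''(t)|\le K(t)e^{-\kappa/t}\qquad(t\ge R).$$

We integrate this bound twice. Since $J'(u)=uD''(u)$ and $K$ is nondecreasing,
$$|J(t)|\le17e^{-k}+K(t)\int_0^te^{-\kappa/u}\frac{du}u\le17e^{-k}+K(t)\frac t\kappa e^{-\kappa/t}.$$
For $t\le\kappa/5000$, the last term is at most $\frac12(1+2I_1(t)+|J(t)|)e^{-\kappa/t}$. Rearranging,
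$$|J(t)|\le34e^{-k}+(1+2I_1(t))e^{-\kappa/t}.$$
Finally, $(D(u)/u)'=J(u)/u^2$. Integrate from $R$ to $t$, using (B.2), the monotonicity of $I_1$, and $\int_0^te^{-\kappa/u}u^{-2}du=e^{-\kappa/t}/\kappa$. This gives the stated bound. ∎

## C. Proof of Proposition 2

We take $b$ large in terms of $\varepsilon$, so that $B^{1/3}\le k\le B$.

*Step 1: Sampling error.* Since $\Lambda''\le1$, we have $\Lambda(2t)-2\Lambda(t)\le t^2$. The squared coefficient of variation of $e^{z_jY}$ is therefore at most $e^{1.13k}$. By Chebyshev's inequality, a batch average has relative error above $e^{-3k}/2$ with probability at most $4e^{-0.87k}\le e^{-k/2}$. The median has such an error with probability at most $2^{n_1}e^{-kn_1/4}\le e^{-k/5}/r$.

The empirical distribution function of $N$ independent observations has uniform error above $\eta$ with probability at most $2e^{-2N\eta^2}$ (Massart, 1990). A union bound now shows that, with probability at least $3/4$, the following hold for all pairs:

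- $|\lambda_j-\Lambda(z_j)|\le e^{-3k}$ at every node;
- the empirical distribution function has uniform error at most $e^{-3k}$.

We work on this event from now on.

*Step 2: The fit.* Since $|\partial_a\operatorname{sech}^2(at)|\le t$ for $t>0$, we have $|\ell(a,t)-\ell(a',t)|\le|a-a'|t^3/6$. Rounding the true effects to the grid, with the weights $v_j$ unchanged, thus moves $\Lambda(z_j)$ by at most $e^{-3k}$. So the linear program is feasible, and $\hat\Lambda$ is within $3e^{-3k}$ of $\Lambda$ at the nodes.

Let $(\Lambda_1,\Lambda_2)$ be $(\Lambda,\hat\Lambda)$ in either order. For $k\le L\le2B$, let $t=t_L$ be defined from $\Lambda_1$. Then $I_1(t)\le2B$, and (2) gives $R\le t\le2T/w$. Our choice of $k$ gives $\kappa\ge(10^4/w)T\log(e\rho)$, so $\kappa/t\ge5000\log(e\rho)$. By Proposition 1,
$$|\Lambda_1(t)-\Lambda_2(t)|/t\le35e^{-k}+5B/(\rho\kappa)\le w. \tag{C.1}$$
Then (3) gives $q_{\Lambda_2}(L)\le\Lambda_1'(t)+3w\le q_{\Lambda_1}(L)+3w$. Hence $|q_{\hat\Lambda}(L)-q_\Lambda(L)|\le3w$.

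*Step 3: Quantiles.* Let $\delta=2e^{-k}$. We claim that
$$Q((1+\delta)u)-6w\le\hat Q(u)\le Q((1-\delta)u)+6w\qquad(b^{-2}\le u<1). \tag{C.2}$$
For $u<e^{-k}$, this follows from Step 2 and Lemma 2. For $e^{-k}\le u\le1-e^{-k}$, it follows from $Q(u+e^{-3k})\le Q^{\rm emp}(u)\le Q(u-e^{-3k})$. For larger $u$, the left side is $-\infty$ and $\hat Q(u)\le Q(1-\delta)$.

The same estimates place all values of $\hat Q$ between $Q(1-e^{-k}/2)-6w$ and $Q(b^{-2}/2)+6w$. Each tail of $Y-\mu$ beyond $y>0$ has probability at most $e^{-y^2/2}$. Therefore $|\hat Q-\mu|\le3\sqrt B$ everywhere.

*Step 4: Maxima.* Suppose $0\le p_j\le p_j'\le\min\{1,\lambda p_j\}$ for all $j$, with $\lambda\ge1$. Then
$$1-\prod_j(1-p_j')\le\lambda\Big(1-\prod_j(1-p_j)\Big). \tag{C.3}$$
To see this, take independent events of probabilities $p_j'$ and retain each occurrence with probability $p_j/p_j'$. Given that some event occurs, one is retained with probability at least $1/\lambda$.

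Fix a design. Write $M=M(\mathbf b)$, and let $\hat M$ be the maximum in Step 5 of Algorithm 1. Some $U_{ij}$ falls below $b^{-2}$ with probability at most $1/b$. Also, $Q(v)>y$ exactly when $v<P\{Y>y\}$. So (C.2) and (C.3) give, with $\eta=2\delta+1/b$,
$$P\{M>y+6w\}-\eta\le P\{\hat M>y\}\le P\{M>y-6w\}+\eta .$$

Translate so that the largest mean among the pairs used is zero. Then $|\hat M|\le3\sqrt B$. Let $M^\circ$ be $M$ clipped to $[-3\sqrt B,3\sqrt B]$. Integrating the last display over that interval gives $|\mathbb E[\hat M]-\mathbb E[M^\circ]|\le6w+6\eta\sqrt B$. Moreover,
$$\mathbb E|M-M^\circ|\le(b+1)\int_{3\sqrt B}^\infty e^{-y^2/2}dy\to0 .$$
Since $k\ge B^{1/3}$, we have $\eta\sqrt B\to0$. The total error is at most $7w=\varepsilon/2$ for large $b$. ∎

## D. Construction of the Two Architectures

### D.1 Proof of Proposition 3

*Fractional loci.* Consider the Fejér kernel
$$\mathcal F(\phi)=\frac{\sin^2(k\phi/2)}{k\sin^2(\phi/2)}=\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)e^{\mathrm ij\phi},$$
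and set
$$g(\phi)=-W\cos(2k\phi)\,\mathcal F(\phi)=-W\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\cos((2k+j)\phi).$$
Let $\nu$ be the image of the signed measure $g(\phi)\,d\phi/\pi$ on $[0,\pi]$ under $x=\sin^2(\phi/2)$. All frequencies of $g$ exceed $k$, and $x^p$ is a cosine polynomial of degree $p$. Together with $|g|\le W\mathcal F$, this gives
$$\int x^p\,d\nu=0\quad(0\le p\le k),\qquad|\nu|([0,1])\le W,\qquad\int x\,d|\nu|\le W/k\le k. \tag{D.1}$$

Let $\lambda=t/(5\sqrt k)$ and $f_t(x)=\log\cosh(\lambda\sqrt x)$. The product formula for $\cosh$ expresses $f_t$ as the uniformly convergent sum of $\log(1+\lambda^2x/\zeta^2)$ over $\zeta\in\{\pi/2,3\pi/2,\dots\}$. With $\eta=\exp(-2\operatorname{arsinh}(\zeta/\lambda))$,
$$\log\Big(1+\frac{\lambda^2}{\zeta^2}\sin^2\frac\phi2\Big)=\log\frac{|1-\eta e^{\mathrm i\phi}|^2}{(1-\eta)^2}=\text{constant}-2\sum_{j\ge1}\frac{\eta^j}j\cos j\phi .$$
The integral of this term against $\nu$ is
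$$W\sum_{|j|<k}\Big(1-\frac{|j|}k\Big)\frac{\eta^{2k+j}}{2k+j}\ge\frac W3\eta^{3k}.$$
Every $\zeta$ thus contributes positively. Keeping only $\zeta=\pi/2$, for which $\eta\ge e^{-\pi/\lambda}$, we obtain
$$\int f_t\,d\nu\ge\frac W3e^{-48k^{3/2}/t}. \tag{D.2}$$

*Whole loci.* Let $N(x)=\nu((x,1])$. We claim that some set $A\subset[0,1]$, a finite union of intervals with at most $k$ boundary points in $(0,1)$, satisfies
$$\int_Ax^p\,dx=\int_0^1(N-\lfloor N\rfloor)\,x^p\,dx\qquad(0\le p<k). \tag{D.3}$$
This is Markov's theorem, and we recall its proof. The vectors $(\int_0^1ux^p\,dx)_{p=0}^k$, for measurable $0\le u\le1$, form a compact convex set. Among those whose first $k$ coordinates equal the right sides of (D.3), maximize the last coordinate. The maximizer is a boundary point. A supporting hyperplane there shows that the corresponding $u$ maximizes $\int uP$ for a nonzero polynomial $P$ of degree at most $k$. Hence $u$ is almost everywhere the indicator of $\{P>0\}$.

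Let $\tilde N=\lfloor N\rfloor+\mathbb I_A$ on $(0,1)$, and let $\tilde N=0$ on $[1,\infty)$. This is an integer-valued step function with $|\tilde N-N|\le1$. List its upward jumps as $(x_l)$ and its downward jumps as $(x_l')$, with multiplicity, where a jump is a difference of one-sided limits. For $f\in C^1[0,1]$ with $f(0)=0$,
$$\sum_lf(x_l')-\sum_lf(x_l)=\int_0^1f'\tilde N\,dx=\int f\,d\nu+\int_0^1f'(\tilde N-N)\,dx. \tag{D.4}$$
For $f(x)=x^p$ with $1\le p\le k$, the right side vanishes by (D.1) and (D.3). For the increasing function $f_t$, the last integral is at least $-f_t(1)\ge-\lambda$.

It remains to count the jumps. The function $N$ is continuous, and it is strictly monotone on each of $2k+1$ intervals covering $[0,1]$. On one such interval, let $y_1<\dots<y_d$ be the points where $N$ is an integer. For $j<d$, we have $|\nu|([y_j,y_{j+1}])=1$, and so $y_j\le\int_{y_j}^{y_{j+1}}x\,d|\nu|$. By (D.1), $\lfloor N\rfloor$ has at most $W+2k+1$ unit jumps, and their locations sum to at most $3k+1$. The set $A$ and the endpoint $1$ add at most $k+1$ unit jumps. In total there are at most $6W$ jumps, with locations summing to at most $6k$.

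Set $a_l=\sqrt{x_l/(25k)}$ and $a_l'=\sqrt{x_l'/(25k)}$. All claims now follow from these counts, (D.2) and (D.4). ∎

### D.2 Proof of Proposition 4

Let $\rho_0=e^{900}$. If $\tau\sqrt B<\rho_0$, raise $\tau$ to $\rho_0/\sqrt B$, which is at most $1/\sqrt2$ for large $b$. This shrinks the model and changes $H$ by a bounded factor. So we may assume $\rho=\tau\sqrt B\ge\rho_0$, and then $T=\sqrt B/\tau\ge\sqrt B\ge\rho$. Choose
$$k=\big\lfloor(T\log\rho/300)^{2/3}\big\rfloor,\qquad W=T\rho^{1/3}.$$
For large $b$ we have $T^{2/3}\le k\le T$, so $k\le W\le k^2$. Also, $k$ is at least an absolute constant times $H$.

Let $F_0$ and $F_1$ have mean zero, noise $s=\tau$, and the effects $(a_l)$ and $(a_l')$ of Proposition 3, respectively. Give both laws $k$ further effects $d_1,\dots,d_k\in[0,1/(2\sqrt k)]$, chosen below. Each variance is at most $\frac14+\frac14+\frac12=1$.

*The laws are close.* Their characteristic functions differ by
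$$e^{-\tau^2\omega^2/2}\prod_j\cos(d_j\omega)\cdot\Big[\prod_l\cos(a_l\omega)-\prod_l\cos(a_l'\omega)\Big].$$
Write $\log\cos v=-\sum_{p\ge1}c_pv^{2p}$, where $c_p>0$ and $\sum_pc_p=-\log\cos1<1$. For $|\omega|\le2\sqrt k$, every argument in the bracket has modulus at most $2/5$, and the terms with $p\le k$ agree for the two products. So the bracket has modulus at most $6W(2/5)^{2k+2}\le e^{-k}$.

For the remaining frequencies, draw the $d_j$ independently and uniformly from their range. If $|\omega|\ge2\sqrt k$ and $v=\omega/\sqrt k$, then $\mathbb E[\cos^2(d_j\omega)]=\frac12+\frac{\sin v}{2v}\le\frac34$. Hence for some choice of the $d_j$, the squared $L^2$ distance between the characteristic functions is at most
$$4\sqrt k\,e^{-2k}+4(3/4)^k\sqrt\pi/\tau\le e^{-k/4}.$$
Here we used $1/\tau\le T\le k^{3/2}$ and took $k$ large.

By Plancherel's theorem, the densities are within $e^{-k/8}$ in $L^2$. Each law puts mass at most $2e^{-k/2}$ outside $[-\sqrt k,\sqrt k]$. The Cauchy–Schwarz inequality on this interval then bounds the total variation distance by $e^{-k/10}$ for large $k$.

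*The maxima are far apart.* Let $\Lambda_0$ and $\Lambda_1$ be the two cgfs. Each law has at most $7W=7B\rho^{-2/3}\le B/2$ loci. Each locus contributes at most one to $I$, because $x\tanh x-\log\cosh x\le\log2$. Thus
$$\tau^2t^2/2\le I_1(t)\le\tau^2t^2/2+B/2 .$$
The infimum defining $q_{\Lambda_1}(B)$ is attained where $I_1(t)=B$, and this forces $T\le t\le\sqrt2\,T$. At that point $48k^{3/2}/t\le\frac16\log\rho$. Proposition 3 gives
$$q_{\Lambda_1}(B)-q_{\Lambda_0}(B)\ge\frac{\Lambda_1(t)-\Lambda_0(t)}t\ge\frac{\rho^{1/6}}{3\sqrt2}-1>4 .$$
Corollary 1 completes the proof. ∎

## E. Proof of Theorem 2

In this appendix, $c$ and $C$ denote positive constants that depend only on $\theta$ and may change between occurrences. In Steps 1 and 2 we center the trait.

*Step 1: A bound on the real axis.* Expand each $f_l$ in the functions $1$, $S_l$, $S_l'$ and $S_lS_l'$. This splits the genetic part into three uncorrelated sums $\sum_la_l\chi_l$, each with variance at most one.

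In each sum, $\mathbb E[\chi_{l+1}\mid\chi_1,\dots,\chi_l]=\lambda_l\chi_l$ with $0\le\lambda_l\le1-2\theta$. The variables $\xi_1=\chi_1$ and $\xi_{l+1}=\chi_{l+1}-\lambda_l\chi_l$ are martingale differences, bounded by 2, with variances at least $2\theta$. The sum therefore equals $\sum_l\tilde a_l\xi_l$ for constants satisfying $\sum_l\tilde a_l^2\le1/(2\theta)$. Hoeffding's lemma and Hölder's inequality give $0\le\Lambda(t)\le Ct^2$ for real $t$.

*Step 2: A zero-free sector.* We use angle contraction, in the manner of Rugh (2010) and Barvinok (2016). Shifting $f_l$ does not move the zeros of $\mathbb E[e^{zY}]$, so for this purpose take $\max f_l=0$.

The $4\times4$ transition matrix from locus $l$ to locus $l+1$ equals $K_l^2$, where $K_l$ is a matrix of the same form with sign-change probability in $[\theta/2,1/2]$. Let $K_0$ and $K_m$ have all entries $1/4$. Then
$$\mathbb E\big[e^{z\sum_lf_l}\big]=\tfrac14\,\mathbf 1^{\top}A_1(z)\cdots A_m(z)\,\mathbf 1,\qquad A_l(z)=K_{l-1}\operatorname{diag}(e^{zf_l})K_l .$$
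For $t>0$, the entries of $A_l(t)$ lie in $[c_0,1]$, where $c_0=\theta^4/16$. For $z=t+\mathrm iy$ and $f\le0$, we have $|e^{zf}-e^{tf}|\le|yf|e^{tf}\le|y|/t$. So the entries of $A_l(z)$ are within $|y|/t$ of those of $A_l(t)$.

Suppose $|y|/t\le c_0\delta^2$, with $\delta>0$ small. Call a row vector $v$ *good* if its entries are nonzero, their moduli have ratios at most $3/c_0$, and their arguments lie in an interval of length $\delta$. Rotate a good $v$ so that its arguments $\phi_i$ lie in $[0,\delta]$. Then, with an absolute implied constant,
$$(vA_l(z))_j=\sigma_j\Big(1+\mathrm i\sum_ip_{ij}\phi_i+O(\delta^2)\Big),\qquad\sigma_j=\sum_i|v_i|A_l(t)_{ij},\qquad p_{ij}=\frac{|v_i|A_l(t)_{ij}}{\sigma_j}.$$
The $\sigma_j$ have ratios at most $1/c_0$. Since $p_{ij}\ge c_0^2/12$, the averages $\sum_ip_{ij}\phi_i$ lie in an interval of length $(1-c_0^2/3)\delta$. Thus $vA_l(z)$ is good if $\delta$ is small enough in terms of $c_0$. The vector $\mathbf 1^\top$ is good, and the entries of a good vector have a nonzero sum. By induction, $\mathbb E[e^{zY}]\ne0$ for $|y|\le c_0\delta^2t$.

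Hence $\Lambda$ is holomorphic in this sector, where $\operatorname{Re}\Lambda(z)\le\Lambda(\operatorname{Re}z)\le C|z|^2$. Apply the Borel–Carathéodory inequality on disks centered at $t>0$ with radius $c_0\delta^2t/2$. It gives $\alpha=\alpha(\theta)\in(0,1)$ such that
$$|\Lambda(z)|\le C|z|^2\qquad(|\arg z|<\alpha). \tag{E.1}$$

Cauchy's estimate, applied to $Y$ and to $-Y$, now gives $\Lambda''\le C$ on $\mathbb R$. Divide all traits, and also $\tau$ and $\varepsilon$, by a constant so that $\tau^2\le\Lambda''\le1$.

Under $P_t$, the genetic part then has variance at most one, so it is within 2 of its mean with probability at least $3/4$. The noise remains an independent normal with standard deviation in $[\tau,1]$. Therefore (4) holds for all $t>0$, with $c_*$ depending only on $w$ and $\tau$.

*Step 3: The procedure.* Let $\beta=\pi/(2\alpha)$, and choose $\beta/(\beta+2)<\gamma'<\gamma<1$. Note that $\gamma'>1/3$. Run Algorithm 1 with $k=\lceil B^{\gamma'}\rceil$ and two changes. Place the nodes from $R-h$ to $R+h$, where $h=\alpha R/32$. In the fitting step, select the cgf of any trait in the rescaled model that meets the constraints.

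Steps 1, 3 and 4 of Appendix C use only $\Lambda''\le1$, condition (4), $B^{1/3}\le k\le B$, $z_j\le17R/16$, and the conclusion of Step 2 there. The true cgf meets the constraints on the event in Step 1 there. By (2), it therefore suffices to prove the bound $|D(t)|\le wt$ of (C.1), for $D=\Lambda-\hat\Lambda$ and $R\le t\le2\sqrt B/\tau$.

By (E.1) and Cauchy's estimate, $|D''|\le C$ on $|z-R|\le8h$. Lemma B.1 gives $|D|\le e^{-k}$ on $|z-R|\le h$. In particular, the two means differ by at most $CR$, so $D(z)/(z+R)^2$ is bounded by $C$ on $|\arg z|<\alpha$.

The map $\Psi(\xi)=R((1+\xi)/(1-\xi))^{1/\beta}$ takes the unit disk onto this sector, and it takes $|\xi|\le c$ into $|z-R|\le h$. If $\Psi(p)=t\ge R$, then $1-p\ge(R/t)^\beta$. By (B.1),
$$|D(t)|\le Ct^2\exp\big(-ck^{1+\beta/2}t^{-\beta}\big).$$
Since $\gamma'(1+\beta/2)>\beta/2$, this tends to zero uniformly on $R\le t\le2\sqrt B/\tau$. The procedure uses $rn_0n_1\le r\log(2r)\exp(B^\gamma)$ children for large $b$. ∎
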